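# ROOT-n TESTS OF ADDITIVITY AGAINST INTERACTIONS OF CONSTANT SIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test additivity of a regression function of $d$ variables against alternatives in which each pair of regressors is either complementary everywhere or substitutable everywhere. Interactions of all orders are allowed and no differentiability is assumed. Distance is measured in $L_1$, and the response has a bounded fourth moment. For independent regressors with unknown continuous marginals, we find the order of the minimax separation for all $n$ and $d\ge2$. It is $\min\{1,d/(\sqrt n\log^2d)\}$ if all pairs are complements, and $\min\{1,d^{3/2}/(\sqrt n\log^2d)\}$ if the signs are unknown. The optimal tests use one linear contrast of each bivariate marginal integral. The same rates hold for an unknown design density bounded above and below, provided that the main effects have bounded variation and $n$ is large in relation to $d$. For such designs a sample size exponential in $d^{1/4}$ is necessary. The main tool is a sharp second-order inequality of Kahn–Kalai–Linial type.

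## 1. INTRODUCTION

Many questions about separability in economics concern the regression model

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{1}$$

with $X=(X_1,\dots,X_d)$, and ask whether

$$m(x)=c+\sum_{\alpha=1}^d f_\alpha(x_\alpha). \tag{2}$$

Omnibus tests of (2), such as that of Gozalo and Linton (2001), face the curse of dimensionality. Against alternatives with $s$ derivatives, the smallest detectable $L_2$ distance has order $n^{-2s/(4s+d)}$ (Abramovich, De Feis, and Sapatinas, 2009). Sperlich, Tjøstheim, and Yang (2002) avoid this by maintaining the model

$$m(x)=c+\sum_\alpha f_\alpha(x_\alpha)+\sum_{\alpha<\beta}f_{\alpha\beta}(x_\alpha,x_\beta) \tag{3}$$

and testing each $f_{\alpha\beta}$ by marginal integration. They also suggest a joint $F$-type test of all pairs, whose theory they leave open. Their approach assumes away interactions of higher order, and it needs more derivatives as $d$ grows.

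This paper asks when pairwise information suffices without (3), and how powerful a test can then be. The answer comes from another feature of the production functions that motivate (3). In the translog, quadratic, generalized Leontief, and generalized Cobb–Douglas forms, each mixed derivative $\partial^2m/\partial x_\alpha\partial x_\beta$ has a constant sign. The same is true of the CES function, which in general has interactions of every order. When all the signs are positive, $m$ is supermodular. This is the standard formulation of complementarity (Milgrom and Roberts, 1990; Topkis, 1998).

We keep only this sign restriction. Under it, the $L_1$ distance of $m$ from (2) is bounded by $d(d-1)/2$ linear contrasts, one for each pair. As a result, additivity can be tested at the parametric rate. For independent regressors and a response with bounded fourth moment, the smallest detectable distance has exact order

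$$r_+=\min\Big\{1,\frac{d}{\sqrt n\,\log^2d}\Big\},\qquad r_\pm=\min\Big\{1,\frac{d^{3/2}}{\sqrt n\,\log^2d}\Big\}, \tag{4}$$

for complements and for unknown signs, respectively. In the second case an $F$-type test is optimal. For an unknown design density bounded above and below, and main effects of bounded variation, (4) remains correct once $n$ is large in relation to $d$. The density need not be continuous.

Shape restrictions are known to help in other testing problems; see Sen and Meyer (2017) and Wei, Wainwright, and Guntuboyina (2019). Hütter, Mao, Rigollet, and Robeva (2020) estimate bivariate supermodular arrays. The closest analogue of our problem is of first order: Rubinfeld and Servedio (2009) test uniformity of a monotone distribution on the discrete cube. On that cube, Feldman, Kothari, and Vondrák (2013) observe that the second-order Fourier coefficients of a bounded submodular function control the higher ones. Chang and Chen (2025) prove correlation inequalities under similar sign conditions. We know of no earlier minimax result for the problem treated here.

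The logarithmic factors in (4) come from the influence inequalities of Kahn, Kalai, and Linial (1988) and Talagrand (1994). Higher order versions on the discrete cube are due to Tanguy (2020) and Przybyłowski (2024). We need a version with $L_1$ norms on both sides, for unbounded functions of continuous variables. Its proof uses the binary coding of Bourgain, Kahn, Kalai, Katznelson, and Linial (1992). The random conjunctions in our lower bounds follow an idea that Blum, Burch, and Langford (1998) used for monotone Boolean functions.

Three limitations should be noted. The rates concern $L_1$ distance. The tests have no power guarantee when a mixed difference changes sign. Finally, their critical values are conservative, and we do not study calibration.

Section 2 gives the model and the inequalities. Section 3 treats independent regressors and Section 4 dependent ones. All proofs are in the Appendix.

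## 2. THE MODEL AND TWO INEQUALITIES

Let $d\ge2$, let $m$ be an integrable Borel function on $(0,1)^d$, and let $e_\alpha$ be the unit vectors. The pair $(\alpha,\beta)$ *has sign* $\sigma_{\alpha\beta}\in\{-1,1\}$ if

$$\sigma_{\alpha\beta}\{m(x+ae_\alpha+be_\beta)-m(x+ae_\alpha)-m(x+be_\beta)+m(x)\}\ge0 \tag{5}$$

whenever $a,b\ge0$ and the four points lie in the cube. Let $\mathcal S_\pm$ consist of the functions for which every pair has a sign. Let $\mathcal S_+$ consist of those for which every pair has sign $+1$. Both classes are invariant under increasing transformations of the individual regressors. Put

$$\Delta(m)=\inf_a E|m(X)-a(X)|,$$

where $a$ ranges over the additive functions with integrable components. Define $\Delta_{\alpha\beta}(m)$ in the same way, with $a$ the sum of an integrable function free of $x_\alpha$ and one free of $x_\beta$.

In the rest of this section $X$ is uniform. Let $F_\alpha$ and $F_{\alpha\beta}$ be the marginal integrals of $m$ over all other coordinates. The simplest contrast splits two regressors at their medians:

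$$\tau_{\alpha\beta}=\iint F_{\alpha\beta}(u,v)\operatorname{sgn}(u-\tfrac12)\operatorname{sgn}(v-\tfrac12)\,du\,dv .$$

LEMMA 1. *If the pair $(\alpha,\beta)$ has a sign, then*

$$|\tau_{\alpha\beta}|\le\Delta_{\alpha\beta}(m)\le4|\tau_{\alpha\beta}|.$$

*If $m\in\mathcal S_\pm$ and the regressors are partitioned into groups, then $m$ is within $L_1$ distance $4\sum|\tau_{\alpha\beta}|$ of a sum of functions of the separate groups. The sum runs over pairs that lie in different groups.*

Thus no interaction of higher order can escape the bivariate marginal integrals. Optimal rates require contrasts that give more weight to the tails. For an integer $L\ge1$ define

$$s(u)=\sum_{j=1}^L j\big(1\{u>1-2^{-j}\}-1\{u\le2^{-j}\}\big),\qquad \theta_{\alpha\beta}=\iint F_{\alpha\beta}(u,v)s(u)s(v)\,du\,dv. \tag{6}$$

For $L=1$ we recover $\tau_{\alpha\beta}$. Write $A_\alpha=\sum_{\beta\ne\alpha}|\theta_{\alpha\beta}|$ and

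$$r=m-\sum_\alpha F_\alpha+(d-1)\int m .$$

THEOREM 1. *There is an absolute constant $C$ such that, for all $d$, all $L$, and all $m\in\mathcal S_\pm$,*

$$\Delta(m)\le\|r\|_1\le C\Big(\frac1{L^2}\sum_\alpha A_\alpha+36^L\max_\alpha A_\alpha\Big).$$

So either some regressor carries a substantial share of the contrasts, or their total exceeds $\Delta(m)$ by a factor of order $L^2$.

Unless stated otherwise, we now take $L=\lceil(\log_2d)/48\rceil$. Regard $\theta=(\theta_{\alpha\beta})_{\alpha<\beta}$ as a Euclidean vector, and define three orthogonal projections:

- $\Pi_1$ projects onto the constant vectors.
- $\Pi_2$ projects onto the span of the $d$ vectors that indicate the pairs containing a given regressor.
- $\Pi_3$ is the identity.

COROLLARY 1. *With an absolute constant $C$,*

$$\Delta(m)\le C\Big(\frac d{\log^2d}|\Pi_1\theta|+d^{5/8}|\Pi_2\theta|\Big)\ \text{ on }\mathcal S_+,\qquad \Delta(m)\le C\frac d{\log^2d}|\theta|\ \text{ on }\mathcal S_\pm .$$

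## 3. TESTING WITH INDEPENDENT REGRESSORS

We observe $n$ independent copies of $(X,Y)$ from (1), with $X\in(0,1)^d$, and assume the following.

(A1) $EY^4\le1$.

(A2) The coordinates of $X$ are independent, with unknown continuous distribution functions $G_\alpha$.

The errors may be heteroskedastic, and the main effects need no regularity. Fix $\eta\in(0,1/4]$. A test *separates at $\rho$ over $\mathcal S$* if, uniformly over the laws allowed by the assumptions, it rejects

- with probability at most $\eta$ when $m$ is additive, and
- with probability at least $1-\eta$ when $m\in\mathcal S$ and $\Delta(m)\ge\rho$.

Let $\rho_+(n,d)$ and $\rho_\pm(n,d)$ be the infima of the attainable $\rho$ for $\mathcal S_+$ and $\mathcal S_\pm$.

### 3.1. The Test Statistics

Take five disjoint subsamples of size $\lfloor n/5\rfloor$. The first gives empirical distribution functions $\hat G_\alpha$. Pair each observation $(X,Y)$ of the second with a different observation $X'$ of the third, and put

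$$W_\alpha=s\{\hat G_\alpha(X_\alpha)\}-s\{\hat G_\alpha(X'_\alpha)\}.$$

Let $\hat\theta^{(1)}_{\alpha\beta}$ be the average of $YW_\alpha W_\beta$. Construct $\hat\theta^{(2)}$ in the same way from the last two subsamples, and set

$$T(\Pi)=\langle\Pi\hat\theta^{(1)},\hat\theta^{(2)}\rangle .$$

**Test Rule.** Reject additivity if

$$T(\Pi)>K\sqrt{\operatorname{rank}\Pi}\,/\,n \tag{7}$$

for one of the projections in use. Against $\mathcal S_+$ these are $\Pi_1$ and $\Pi_2$. Against $\mathcal S_\pm$ only $\Pi_3$ is used, which gives an $F$-type test.

THEOREM 2. *Under (A1) and (A2) there are constants $K,K_1,C$, depending only on $\eta$, such that for $n\ge K_1d$ the rule (7) separates at $Cr_+$ over $\mathcal S_+$ and at $Cr_\pm$ over $\mathcal S_\pm$. For all $n$ and $d$, $\rho_+\le Cr_+$ and $\rho_\pm\le Cr_\pm$.*

### 3.2. Optimality

No other test improves these rates, even if it examines interactions of higher order.

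THEOREM 3. *Under (A1) and (A2) there is an absolute constant $c>0$ such that $\rho_+\ge cr_+$ and $\rho_\pm\ge cr_\pm$ for all $n$ and $d$. This remains true if $X$ is known to be uniform.*

Remark 1. The detectable distance therefore tends to zero exactly when $n\log^4d/d^2\to\infty$ for complements, and exactly when $n\log^4d/d^3\to\infty$ for unknown signs. It also follows that the factor $d/\log^2d$ in the second inequality of Corollary 1 cannot be improved in order.

### 3.3. Locating the Interactions

Individual pairs can be found at a much smaller cost in $d$.

COROLLARY 2. *Under (A1) and (A2) there are a constant $C=C(\eta)$ and, for $n\ge C\log d$, a selection rule with the following property. With probability at least $1-\eta$, it selects no pair with $\Delta_{\alpha\beta}(m)=0$, and it selects, with the correct sign, every pair that satisfies (5) and has $\Delta_{\alpha\beta}(m)\ge C\sqrt{\log d/n}$.*

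## 4. TESTING WITH DEPENDENT REGRESSORS

We now replace (A2) by the following assumption.

(A3) $X$ has an unknown density $\varphi$ with $1/\kappa\le\varphi\le\kappa$, where $\kappa$ is known. Each Lebesgue marginal integral $F_\alpha$ agrees almost everywhere with a function of total variation at most 1.

Such densities cannot be estimated with uniform accuracy. We therefore carry out the marginal integration by balancing weights, in the spirit of Zubizarreta (2015) and Hirshberg and Wager (2021).

Let $J$ be the power of two in $[\log^2n,2\log^2n)$. Divide each interval $[2^{-j-1},2^{-j}]$, $1\le j\le\log_2n$, and its mirror image about $1/2$, into $J$ equal parts. Together with the two remaining end intervals, these partition $(0,1)$. Call their $d$-fold products *cells*.

Let $P_n$ denote the sample average and put $\psi_{\alpha\beta}(x)=s(x_\alpha)s(x_\beta)$. For $w\in[0,2\kappa]^n$ define

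$$B_1(w)=\sup\Big\{\Big|P_n(wv)-\int v\Big|:\ v\text{ constant on cells},\ \int v^2\le1\Big\},$$

$$B_2(w)=\max_{\alpha<\beta,\ \gamma}\ \sup_{0\le t\le1}\big|P_n\big(w\psi_{\alpha\beta}1\{X_\gamma>t\}\big)\big|.$$

Let $\hat w$ be the minimizer of least norm of the convex function $n^{2/5}B_1+n^{1/2}B_2$, and put $\hat\theta_{\alpha\beta}=P_n(\hat w\psi_{\alpha\beta}Y)$. Apply this construction separately to two halves of the sample, and use (7).

THEOREM 4. *Under (A1) and (A3) there are positive constants $c,C,K$, depending only on $(\kappa,\eta)$, such that for every $d$ and all $n\ge n_0(d,\kappa,\eta)$,*

$$cr_+\le\rho_+\le Cr_+,\qquad cr_\pm\le\rho_\pm\le Cr_\pm .$$

*The weighted tests attain the upper bounds.*

The point of the proof is that the bias caused by a rough design is small relative to $\Delta(m)+n^{-1/2}$, which is all that a test needs. The requirement that $n$ be large cannot be dropped.

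THEOREM 5. *Let $\kappa>1$. Under (A1) and (A3) there is $c=c(\kappa)>0$ such that $\rho_\pm\ge\rho_+\ge c$ whenever $d\ge1/c$ and $n\le\exp(cd^{1/4})$.*

Remark 2. We do not determine the optimal growth of $n_0$ in $d$.

## APPENDIX

**Preliminaries.** Averaging $m$ over the cubes of a fine dyadic grid preserves (5) and the contrasts, and the averages converge to $m$ in $L_1$. In Lemma 1 and Theorem 1 we may therefore assume that $m$ is a step function on such a grid.

For an interior grid point $u$, put $\chi_u=1\{\cdot>u\}$ and $u_*=\min(u,1-u)$. Let $\partial_{\alpha u}f$ be the jump of $f$ across $x_\alpha=u$; it is a function of the other coordinates. If a linear operator $H$ acts on $x_\alpha$ and annihilates constants, then

$$Hf=\sum_u(H\chi_u)(x_\alpha)\,\partial_{\alpha u}f. \tag{A.1}$$

For uniform $U$ we have $\operatorname{Cov}\{\chi_u(U),\chi_t(U)\}=\min(u,t)\min(1-u,1-t)$. Hence

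$$h(u):=\operatorname{Cov}\{\chi_u(U),s(U)\}\ge\frac12\sum_{j=1}^Lj\min(u_*,2^{-j}), \tag{A.2}$$

and $h(u)=u_*$ when $L=1$. By (A.1) and (5),

$$\sigma_{\alpha\beta}\theta_{\alpha\beta}=\sum_{u,v}h(u)h(v)\|\partial_{\alpha u}\partial_{\beta v}m\|_1. \tag{A.3}$$

Let $E_\alpha$ integrate out $x_\alpha$, and put $D_\alpha=\mathrm{Id}-E_\alpha$. We often use the telescoping bound $\|f-H_1\cdots H_kf\|_1\le\sum_i\|f-H_if\|_1$, valid for $L_1$ contractions $H_i$.

**Proof of Lemma 1.** The product of signs that defines $\tau_{\alpha\beta}$ is bounded by 1 and is orthogonal to functions free of $x_\alpha$ or of $x_\beta$. This gives the lower bound.

The function $m-D_\alpha D_\beta m$ is a sum of two such functions. Since $\|\chi_u-E\chi_u\|_1\le2u_*$, (A.1) and (A.3) give $\|D_\alpha D_\beta m\|_1\le4|\tau_{\alpha\beta}|$. This gives the upper bound.

For the last claim, number the regressors so that the groups are consecutive. Write $m-Em=\sum_\alpha m_\alpha$, where $m_\alpha=E_1\cdots E_{\alpha-1}D_\alpha m$. Integrating $m_\alpha$ over all later groups leaves a function of the group of $\alpha$. The $L_1$ error is at most $\sum_\beta\|D_\beta D_\alpha m\|_1$, with $\beta$ ranging over those later groups. ∎

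**Proof of Theorem 1.** We need two lemmas on a finite discrete cube with uniform measure. Let $\nabla_if$ be half the difference between $f$ and $f$ with bit $i$ flipped, and put $I(f)=\sum_i\|\nabla_if\|_1$. We use these standard facts (O'Donnell, 2014):

- the edge-isoperimetric inequality $I(1_B)\ge P(B)\log_2\{1/P(B)\}$;
- Bonami's inequality $\|f\|_q\le(q-1)^{l/2}\|f\|_2$, for $q\ge2$ and $f$ of Fourier degree at most $l$;
- its dual form $\|f^{\le l}\|_2\le3^{l/2}\|f\|_{4/3}$, where $f^{\le l}$ is the part of $f$ of degree at most $l$.

LEMMA A1. *If $Ef=0$, then $f=a+b$ with $\|a\|_\infty\le2^{L+1}I(f)$ and $\|b\|_1\le I(f)/L$.*

Proof. Let $\mu$ be a median of $f$. The identity $I(f)=\int I(1\{f>t\})\,dt$ and isoperimetry give $|\mu|\le\|f-\mu\|_1\le I(f)$. Put

$$b=\operatorname{sgn}(f-\mu)\{|f-\mu|-2^LI(f)\}_+ .$$

By Markov's inequality, $P(b\ne0)\le2^{-L}$. Isoperimetry on the level sets of $b$ gives $L\|b\|_1\le I(b)\le I(f)$. The bound on $a=f-b$ is immediate. ∎

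LEMMA A2. *Suppose that $|\nabla_if|\le a_i+b_i$ with $a_i,b_i\ge0$, and put $V^2=\sum_i\|a_i\|_2^2$. Then*

$$\|f-Ef\|_1\le C\Big(V+\frac1L\sum_i\|b_i\|_1+36^L\max_i\|b_i\|_1\Big).$$

Proof. We may assume that $f$ has median zero, and by symmetry it suffices to bound $Ef_+$. Let $t_0=V+2\cdot36^L\max_i\|b_i\|_1$. If $t_0=0$, then $f$ is constant. Otherwise put $t_k=2^kt_0$ and $f_k=\min\{(f-t_k)_+,t_k\}$ for $k\ge0$.

These layers satisfy $\sum_k|\nabla_if_k|\le|\nabla_if|$. Write $\nabla_if_k=a_{ik}+b_{ik}$ by restricting to $\{a_i\ge b_i\}$ and to its complement. Then

$$|a_{ik}|\le2a_i,\qquad\sum_k|b_{ik}|\le2b_i,\qquad|b_{ik}|\le t_k,\qquad\|b_{ik}\|_1\le36^{-L}t_k .$$

Define $\|g\|_-^2=\sum_S\hat g(S)^2/\max(1,|S|)$, so that $\operatorname{Var}f_k=\sum_i\|\nabla_if_k\|_-^2$. For $g=b_{ik}$, the dual Bonami inequality gives

$$\|g\|_-^2\le\frac{\|g\|_2^2}L+3^L\|g\|_{4/3}^2\le t_k\|g\|_1\Big\{\frac1L+3^L\Big(\frac{\|g\|_1}{t_k}\Big)^{1/2}\Big\}\le\frac{2t_k\|g\|_1}L .$$

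Because $P(f_k>0)\le1/2$,

$$t_k^2P(f>2t_k)\le Ef_k^2\le2\operatorname{Var}f_k\le16V^2+\frac{8t_k}L\sum_i\|b_{ik}\|_1 .$$

It follows that

$$Ef_+\le2t_0+\sum_k2t_kP(f>2t_k)\le2t_0+\frac{64V^2}{t_0}+\frac{32}L\sum_i\|b_i\|_1 .$$

Since $V\le t_0$, this proves the lemma. ∎

We return to the theorem. Put $A=\sum_\alpha A_\alpha$ and

$$g_{\alpha u}=\partial_{\alpha u}r=\partial_{\alpha u}m-E\partial_{\alpha u}m,\qquad A_{\alpha u}=\sum_{\beta\ne\alpha}\sum_vh(v)\|\partial_{\alpha u}\partial_{\beta v}m\|_1 .$$

By (A.1)–(A.3),

$$\sum_uh(u)A_{\alpha u}=A_\alpha,\qquad\|g_{\alpha u}\|_1\le\sum_{\beta\ne\alpha}\|D_\beta g_{\alpha u}\|_1\le4A_{\alpha u}. \tag{A.4}$$

Let a bar denote averaging on the grid of mesh $2^{-L}$. By (A.2), $\|\chi_u-\bar\chi_u\|_1\le2\min(u_*,2^{-L})\le8h(u)/L^2$. Telescoping, (A.1), and (A.4) yield

$$\|r-\bar r\|_1\le32A/L^2. \tag{A.5}$$

A barred function depends only on the first $L$ binary digits of each coordinate, so it is a function on a discrete cube. Flipping digit $j\le L$ preserves measure, commutes with averaging, and moves a point by $2^{-j}$. Therefore $\|\nabla_j\bar\chi_u\|_1\le\min(u_*,2^{-j})$. Since $\bar\chi_u$ is a function on $2^L$ points, we obtain

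$$\sum_j\|\nabla_j\bar\chi_u\|_1\le2h(u),\qquad\sum_j\|\nabla_j\bar\chi_u\|_2\le2^{L/2+1}h(u). \tag{A.6}$$

By (A.1) and (A.6), $I(\bar g_{\alpha u})\le2A_{\alpha u}$. Lemma A1 gives $\bar g_{\alpha u}=a_{\alpha u}+b_{\alpha u}$, both free of $x_\alpha$, with

$$\|a_{\alpha u}\|_\infty\le2^{L+2}A_{\alpha u},\qquad\|b_{\alpha u}\|_1\le2A_{\alpha u}/L .$$

For digit $j$ of coordinate $\alpha$, (A.1) gives $\nabla_{\alpha j}\bar r=\sum_u(\nabla_j\bar\chi_u)\bar g_{\alpha u}$. Hence $|\nabla_{\alpha j}\bar r|\le a'_{\alpha j}+b'_{\alpha j}$, where

$$a'_{\alpha j}=\sum_u|\nabla_j\bar\chi_u||a_{\alpha u}|,\qquad b'_{\alpha j}=\sum_u|\nabla_j\bar\chi_u||b_{\alpha u}| .$$

By (A.4) and (A.6), $\sum_j\|a'_{\alpha j}\|_2\le C2^{3L/2}A_\alpha$ and $\sum_j\|b'_{\alpha j}\|_1\le4A_\alpha/L$. As $E\bar r=0$, Lemma A2 gives

$$\|\bar r\|_1\le C\Big\{\big(8^LA\max_\alpha A_\alpha\big)^{1/2}+A/L^2+36^L\max_\alpha A_\alpha\Big\}.$$

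The first term in braces is at most $A/L^2+32^L\max_\alpha A_\alpha$. Adding (A.5) completes the proof. ∎

**Proof of Corollary 1.** We have $36^L\le64d^{1/8}$ and $L\ge c\log d$. By the Cauchy–Schwarz inequality, $A\le2d|\theta|$ and $A_\alpha\le\sqrt d|\theta|$. On $\mathcal S_+$ all contrasts are nonnegative, so that $A\le2d|\Pi_1\theta|$ and $A_\alpha\le\sqrt d|\Pi_2\theta|$. Apply Theorem 1. ∎

**Proof of Theorem 2.** Since $\Delta(m)\le1$, the alternative is empty for $\rho>1$. This settles the cases in which the relevant rate is bounded below by a constant, including $n<K_1d$. We may therefore assume that $n\ge K_1d$ and ignore the truncation at 1 in (4). By the probability integral transformation, we may also take the marginals to be uniform.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_\alpha\|\hat G_\alpha-G_\alpha\|_\infty\le2^{-L-1}$, except with probability $2d\exp(-2\lfloor n/5\rfloor4^{-L-1})$. This probability is at most $\eta/4$ for large $K_1$. Condition on a first subsample for which the bound holds.

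Each threshold $t$ in (6) is then replaced by some $t'$ with $t'\ge t/2$ and $1-t'\ge(1-t)/2$. Thus the analogue of $h$ for the estimated score is at least $h/4$. Let $\vartheta=E\hat\theta^{(i)}$. This is the contrast vector for the centered estimated scores, so it vanishes when $m$ is additive. On $\mathcal S_\pm$, (A.3) and approximation in $L_1$ give $\sigma_{\alpha\beta}\vartheta_{\alpha\beta}\ge|\theta_{\alpha\beta}|/16$.

Theorem 1 and Corollary 1 therefore hold with $\vartheta$ in place of $\theta$. The ranks of the three projections are $1$, at most $d$, and at most $d^2$. Writing $r_n$ for the relevant rate in (4), we obtain

$$\max_\Pi\frac{n|\Pi\vartheta|^2}{\sqrt{\operatorname{rank}\Pi}}\ge c\,\frac{\Delta(m)^2}{r_n^2}, \tag{A.7}$$

where the maximum is over the projections in use.

The $W_\alpha$ are independent and symmetric, and $\|W_\alpha\|_4\le C\sum_jj2^{-j/4}\le C$. Apply Bonami's inequality conditionally on their absolute values, and then Minkowski's inequality. This gives

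$$\Big\|\sum_{\alpha<\beta}t_{\alpha\beta}W_\alpha W_\beta\Big\|_4\le C|t|. \tag{A.8}$$

By (A1) and the Cauchy–Schwarz inequality, the independent vectors $\hat\theta^{(i)}$ have covariance at most $(C/n)\mathrm{Id}$. Hence $ET(\Pi)=|\Pi\vartheta|^2$ and

$$\operatorname{Var}T(\Pi)\le C|\Pi\vartheta|^2/n+C\operatorname{rank}\Pi/n^2 .$$

By Chebyshev's inequality there is $K_0=K_0(\eta)$ such that, with probability at least $1-\eta/4$ for each $\Pi$,

$$\big|T(\Pi)-|\Pi\vartheta|^2\big|\le\tfrac12|\Pi\vartheta|^2+K_0\sqrt{\operatorname{rank}\Pi}/n. \tag{A.9}$$

Take $K=2K_0$. The level follows from (A.9), and the power from (A.7) and (A.9). ∎

**Proof of Theorem 3.** Put $z_\alpha=1$ if $x_\alpha>1/2$ and $z_\alpha=-1$ otherwise.

For bounded $d$, take $Y\in\{-1,1\}$ and compare $m=0$ with $m=z_1z_2/(2\sqrt n)$. The chi-square divergence is at most $e^{1/4}-1$, and $\Delta(m)\ge1/(2\sqrt n)$ by Lemma 1. So we may assume that $d$ is large.

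Let $k$ be an integer with $20\log_2d\le k\le d^{1/4}$, and put $M=2^k$ and $\nu=k^2/d$. A random *term* is the indicator that $z_\alpha=\epsilon$ for all $\alpha\in T$. Here $T$ is a uniform $k$-subset and $\epsilon$ is an independent uniform sign. Every term belongs to $\mathcal S_+$ and has integral $1/M$. Let $N(z)$ be a sum of $M$ independent terms.

For fixed $z$, $N(z)$ is binomial with parameters $M$ and $\{1+\lambda(z)\}/M$, where

$$\lambda(z)=\sum_{|S|\ge2\text{ even}}P(S\subset T)\prod_{\alpha\in S}z_\alpha .$$

The part $\lambda_l$ of even degree $l$ has squared norm $\binom kl^2/\binom dl\le\nu^l$. Bonami's inequality gives

$$\|\lambda-\lambda_2\|_2\le2\nu^2,\qquad\|\lambda\|_q\le2q\nu\quad\text{for }2\le q\le1/(2\nu). \tag{A.10}$$

We also use the bounded differences inequality (McDiarmid, 1989). If changing the $i$th of several independent inputs changes $G$ by at most $c_i$, then $Ee^{t(G-EG)}\le\exp(t^2\sum c_i^2/8)$. In particular, $\operatorname{Var}G\le\sum c_i^2/4$. Changing one term alters $N$ on a set of measure at most $2/M$.

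LEMMA A3. *For large $d$, with probability at least $0.98$, we have $E_zN^4\le C$ and $\Delta(N)\ge1/4$.*

Proof. The first bound follows from binomial moments, (A.10), and Markov's inequality.

Let $f=1\{N\ge1\}$. By Jensen's inequality, the mean of $E_zf$ over the terms is at most $1-(1-1/M)^M<0.64$. By sign symmetry, each Fourier coefficient $\hat f(\alpha)$ has mean zero. All these quantities have variance $O(1/M)$. Thus, with probability tending to one, $E_zf\le0.65$ and $\sum_\alpha|\hat f(\alpha)|\le0.05$.

The function $f-E_zf-\sum_\alpha\hat f(\alpha)z_\alpha$ is then bounded by $1.05$, and it is orthogonal to all additive functions. Since $E_zNf=E_zN=1$, its inner product with $N$ is at least $0.3$. ∎

Now take $k=\lceil20\log_2d\rceil$. The alternatives have uniform $X$ and

$$Y=\rho N(\omega z)+\xi,$$

where $\xi$ is an independent standard normal variable and $\omega z$ is a coordinatewise product. With a small absolute constant $c_0$, choose

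- $\omega=(1,\dots,1)$ and $\rho^2=\min\{1,c_0/(n\nu^2)\}$ for $\mathcal S_+$;
- $\omega$ uniform on $\{-1,1\}^d$ and $\rho^2=\min\{1,c_0d/(n\nu^2)\}$ for $\mathcal S_\pm$.

In the second case the pair $(\alpha,\beta)$ has sign $\omega_\alpha\omega_\beta$. In both cases $\rho$ has the order given in (4), and $n\rho^2\le d^3$.

*Truncation.* Let $\Lambda$ be the least integer with $\Lambda!\ge d^5$. Then $\Lambda=o(\log d)$ and $\Lambda!\le\Lambda d^5$. Taking $q=1/(8\nu)$ in (A.10) shows that $P(|\lambda|>1/2)$ is smaller than every fixed negative power of $d$. When $|\lambda(z)|\le1/2$,

$$P\{N(z)=j\}\le(3/2)^j/j! . \tag{A.11}$$

Hence $E(N-\Lambda)_+^2\le d^{-4}$. Replacing $N$ by $N\wedge\Lambda$ costs an average Kullback–Leibler divergence of at most $n\rho^2d^{-4}=o(1)$. So it changes the mixture of the sample laws by $o(1)$ in total variation.

*The null law.* Let $p$ be the law of $\operatorname{Bin}(M,1/M)\wedge\Lambda$. Then $p(j)\ge c/j!$ for $j\le\Lambda$. Let $q_j$ be the normal density with mean $\rho j$ and variance 1, and put $\bar q=\sum_jp(j)q_j$. Under the null, $X$ is uniform, and $Y$ is independent of $X$ with density $\bar q$.

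Put $v_j=q_j/\bar q-1\in L_2(\bar q)$. From $q_j\le\bar q/p(j)$ and the convexity of squared Hellinger distance,

$$\|v_j\|^2\le\frac4{p(j)}\int(\sqrt{q_j}-\sqrt{\bar q})^2\le\frac{\rho^2}{p(j)}\sum_ip(i)(i-j)^2\le C\rho^2(j+1)^2j!. \tag{A.12}$$

For $j\le\Lambda$ this is at most $\rho^2d^6$.

*The second moment.* Let primes denote an independent copy of the terms and of $\omega$. The likelihood ratio of the truncated mixture has second moment $E(1+G)^n\le Ee^{nG}$, where

$$G=E_z\big\langle v_{N(\omega z)\wedge\Lambda},\,v_{N'(\omega'z)\wedge\Lambda}\big\rangle .$$

Each of the $2M$ terms changes $G$ by at most $4\rho^2d^6/M$. Therefore

$$E(e^{nG}\mid\omega,\omega')\le\exp(n\bar G+4d^{18}/M),\qquad\bar G=E_z\langle H(\omega z),H(\omega'z)\rangle . \tag{A.13}$$

Here $H(z)=\Phi\{\lambda(z)\}$, and $\Phi(t)=Ev_{B\wedge\Lambda}$ with $B\sim\operatorname{Bin}\{M,(1+t)/M\}$.

We have $\Phi(0)=0$. Up to a factor of at most 1, the first two derivatives of $\Phi$ are expectations of the first two differences of $j\mapsto v_{j\wedge\Lambda}$, under binomial laws with $M-1$ and $M-2$ trials. For $|t|\le1/2$ these laws also obey (A.11). By (A.12), $\|\Phi'(t)\|+\|\Phi''(t)\|\le C\rho$ for such $t$. Taylor's formula, (A.10), and the bound on $P(|\lambda|>1/2)$ now give

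$$E_z\|H\|^2\le C\rho^2\nu^2,\qquad E_z\|H-\lambda_2\Phi'(0)\|^2\le C\rho^2\nu^4 .$$

So the Fourier weight of $H$ outside degree two is at most $C\rho^2\nu^4$. Its coefficients of degree two are all equal, by permutation symmetry. The average of $t_\alpha t_\beta$ over pairs is at most $(\sum_\alpha t_\alpha/d)^2$ for any sign vector $t$. Parseval's identity therefore gives

$$\bar G\le C\rho^2\nu^2\langle\omega,\omega'\rangle^2/d^2+C\rho^2\nu^4 .$$

For $\mathcal S_+$ this yields $n\bar G\le Cc_0$. For $\mathcal S_\pm$ it yields $n\bar G\le Cc_0\langle\omega,\omega'\rangle^2/d+o(1)$, and $E\exp(t\langle\omega,\omega'\rangle^2/d)\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

By (A.13), for small $c_0$ and large $d$, the untruncated mixture is within total variation $1/4$ of the null. Conditioning on the event of Lemma A3 adds at most $0.02$. Multiplying $Y$ by a small absolute constant secures (A1). Every test then has maximal error probabilities whose sum exceeds $1/2$, although $\Delta(m)\ge c\rho$ under the alternatives. ∎

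**Proof of Corollary 2.** Use the construction of Section 3.1 with $L=1$. The event on the $\hat G_\alpha$ in the proof of Theorem 2 now requires only $n\ge C\log d$. On that event, $\vartheta_{\alpha\beta}=0$ if $\Delta_{\alpha\beta}(m)=0$. For a pair with a sign, Lemma 1 gives $\sigma_{\alpha\beta}\vartheta_{\alpha\beta}\ge\Delta_{\alpha\beta}(m)/64$.

The variables $YW_\alpha W_\beta$ have second moment at most 16. Divide them into $\lceil C'\log d\rceil$ groups and take the median of the group means. By the inequalities of Chebyshev and Hoeffding, these medians are all within $C''\sqrt{\log d/n}$ of the $\vartheta_{\alpha\beta}$, with probability at least $1-\eta/2$. Select the pairs whose median exceeds this bound in absolute value, and report its sign. ∎

**Proof of Theorem 4.** The laws in the proof of Theorem 3 have uniform design. The marginal integrals of $N$ are nonnegative, have mean one, and are constant on each half of $(0,1)$. Their variation is thus at most 2, so (A3) holds after rescaling. This proves the lower bounds.

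For the upper bounds fix $d$. All stochastic orders are uniform over the model, and $\tilde O_P$ allows factors that are powers of $\log n$. Norms refer to Lebesgue measure. For large $n$, each $\psi=\psi_{\alpha\beta}$ is constant on the cells, and also on the cubes $Q$ of the regular grid of mesh $1/J$. The numbers of cells and of cubes are bounded by powers of $\log n$.

LEMMA A4. $n^{2/5}B_1(\hat w)+n^{1/2}B_2(\hat w)=o_P(1)$.

Proof. It suffices to exhibit admissible weights with this property. For $X_i\in Q$ put

$$w_i=k_Q/\varphi(X_i),\qquad k_Q=|Q|/P_n(1_Q/\varphi).$$

By Chebyshev's inequality, $\max_Q|k_Q-1|=\tilde O_P(n^{-1/2})$. Hence $w\in[0,2\kappa]^n$ with probability tending to one. Also $P_n(w1_Q)=|Q|$ exactly.

Summing over cells $R$, we have

$$B_1(1/\varphi)^2=\sum_R\{P_n(1_R/\varphi)-|R|\}^2/|R|,$$

and each summand has mean at most $\kappa/n$. Inserting the $k_Q$ adds at most $\max_Q|k_Q-1|\{1+B_1(1/\varphi)\}$ to $B_1$. Thus $B_1(w)=\tilde O_P(n^{-1/2})$.

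For $t\in\{0,1/n,\dots,1\}$, let $g_t$ be $1\{x_\gamma>t\}$ minus its average on cubes. That average depends on $x_\gamma$ alone, so its product with $\psi$ integrates to zero. By exact balance on cubes,

$$P_n(w\psi1\{X_\gamma>t\})=P_n(\psi g_t/\varphi)+\sum_Q(k_Q-1)P_n(\psi g_t1_Q/\varphi).$$

All functions averaged on the right are bounded and have mean zero, and the first has variance $O(1/J)$. Bernstein's inequality and a union bound show that, uniformly in $t$, the right side is

$$O_P\big\{\sqrt{\log n/(nJ)}\big\}+\tilde O_P(1/n)=o_P(n^{-1/2}).$$

The intervals between successive values of $t$ contain at most $O_P(\log n)$ observations each. The bound therefore extends to all $t$. ∎

Now let a tilde denote averaging on cells, and write

$$Y=\varepsilon+(m-r)+\tilde r+(r-\tilde r).$$

We treat the four contributions to $\hat\theta$ in turn.

First, $\hat w$ depends only on the regressors. Hence $\zeta=\{P_n(\hat w\psi_{\alpha\beta}\varepsilon)\}_{\alpha<\beta}$ has mean zero. By Jensen's inequality, (A.8) also holds under Lebesgue measure with $s(x_\alpha)$ in place of $W_\alpha$. Since $\hat w\le2\kappa$ and $\varphi\le\kappa$, the covariance of $\zeta$ is at most $\{C(\kappa)/n\}\mathrm{Id}$. This constant does not depend on $d$.

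Second, $m-r$ is additive, with components of bounded variation. Writing each component as a constant plus an integral of step functions shows that its contribution is $O\{B_2(\hat w)\}=o_P(n^{-1/2})$.

Third, $\int\psi\tilde r=\theta_{\alpha\beta}$. Also $\|r\|_4=O(1)$ by (A1), so $\|\tilde r\|_2\le\|r\|_1^{1/3}\|r\|_4^{2/3}=O(\|r\|_1^{1/3})$. Hence

$$P_n(\hat w\psi\tilde r)-\theta_{\alpha\beta}=o_P(n^{-2/5}\|r\|_1^{1/3})=o_P(\|r\|_1+n^{-3/5}).$$

Fourth, an interval of the partition that contains $u$ has length at most $u_*/J$, unless it is an end interval. For step functions, (A.4) with $L=1$ gives $\sum_uu_*\|\partial_{\alpha u}r\|_1\le4d\|r\|_1$. By (A.1) and approximation, averaging in $x_\alpha$ changes $r$ by at most $4d\|r\|_1/J$ in $L_1$ outside the end intervals. On the end intervals, Hölder's inequality bounds the change by $O(n^{-3/4})$. By telescoping,

$$\|r-\tilde r\|_1=O(\|r\|_1/J+n^{-3/4}).$$

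Markov's inequality bounds the fourth contribution by the same order.

The map $m\mapsto r$ annihilates additive functions and has $L_1$ norm at most $2d$. Thus $\|r\|_1\le2d\kappa\Delta(m)$ and $|\theta|=O\{\Delta(m)\}$. Altogether,

$$\hat\theta=\theta+\zeta+o_P\{\Delta(m)+n^{-1/2}\}.$$

The two halves of the sample are independent. Hence (A.9) holds with $\vartheta=\theta$ and $K_0=K_0(\kappa,\eta)$, up to an additional error $o_P\{\Delta(m)^2+1/n\}$. By Corollary 1 and $\varphi\le\kappa$, (A.7) holds with $c=c(\kappa)$. Under the null the additional error is $o_P(1/n)$. Under the alternative it is negligible relative to $|\Pi\theta|^2$ for the maximizing $\Pi$ in (A.7). Taking $K=2K_0$ completes the proof. ∎

**Proof of Theorem 5.** Use the random function $N$ with $k=\lfloor d^{1/4}/2\rfloor$, and suppose that $n\le M^{1/10}$. Let $p_t$ be the probability function of $\operatorname{Bin}\{M,(1+t)/M\}$. Let $\Lambda$ be the least integer with $\Lambda!\ge M^{1/8}$. Then $\Lambda=o(k)$, and $\Lambda!\le M^{1/7}$ for large $d$. Put

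$$\mathcal G=\{(z,y):|\lambda(z)|\le1/k,\ y\le\Lambda\}.$$

By (A.10) with $q=k$, $P(|\lambda|>1/k)\le1/M$. The binomial formula gives $p_0(y)/p_{\lambda(z)}(y)=1+o(1)$ uniformly on $\mathcal G$.

Under the null law $P_0$, $X$ is uniform and $Y\sim p_0$ is independent of it. Under the alternative $P_N$, we set $Y=N(z)$. The density of $X$ is taken proportional to $p_0\{N(z)\}/p_{\lambda(z)}\{N(z)\}$ where $(z,N(z))\in\mathcal G$, and to 1 elsewhere. This density is uniformly $1+o(1)$, so it lies in $[1/\kappa,\kappa]$ for large $d$.

By (A.11), both $P_0(\mathcal G^c)$ and the mean of $P_N(\mathcal G^c)$ are at most $M^{-1/9}$ for large $d$. We may therefore replace $P_N$ by $P_N(\cdot\mid\mathcal G)$, at a cost of $o(1)$ in total variation for the sample. This conditional law has density $\ell_N/Z_N$ with respect to $P_0$, where

$$\ell_N(z,y)=\frac{1\{y=N(z)\}\,1_{\mathcal G}(z,y)}{p_{\lambda(z)}(y)},\qquad Z_N=\int\ell_N\,dP_0 .$$

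The mean of $\ell_N$ over the terms is $1_{\mathcal G}$. Thus $Z_N$ and $\Gamma=\int\ell_N\ell_{N'}\,dP_0$ both have mean $P_0(\mathcal G)$. One term changes $Z_N$ by $O(1/M)$, and changes $\Gamma$ by $O(\Lambda!/M)=O(M^{-6/7})$.

It follows that $Z_N\ge1-2M^{-1/9}$ with probability tending to one. Conditioned on this event, the mixture has a likelihood ratio with second moment at most

$$\{1+o(1)\}(1-2M^{-1/9})^{-2n}Ee^{n(\Gamma-1)}\le\{1+o(1)\}\exp(Cn^2M^{-5/7})\to1 .$$

Its total variation distance from the null therefore tends to zero. Finally, condition on the event of Lemma A3 and rescale $Y$ as before. The resulting alternatives satisfy (A1) and (A3), lie in $\mathcal S_+$, and have $\Delta(m)\ge c$. Since $M^{1/10}\ge\exp(cd^{1/4})$, the theorem follows. ∎
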